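# On the exact rate of convergence of an over-parametrized Transformer classifier learned by gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohler and Krzyżak (2024) bound the excess misclassification probability of a convex combination of Transformer encoders trained by gradient descent. Their general bound is shown to be sharp up to a logarithmic factor: with encoders of size $V_n$, the worst-case error is at least of order $(V_n/n)^{1/4}$, even among constant a posteriori probabilities. The best dimension-free exponent obtainable by changing the size of the encoders is then determined for hierarchical composition models whose a posteriori probability stays away from zero and one. It is minimax optimal only in an explicit range of smoothness and order. In their low-noise bound the exponent can be doubled.

## 1 Introduction

### 1.1 Scope of this article

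Kohler and Krzyżak (2024), cited below as [KK], analyze approximation, generalization and optimization of a Transformer classifier together. Their rate is at best the square root of the minimax rate, and its exponent never exceeds $1/6$. Their proof uses a global Rademacher bound and then takes a square root to pass from the logistic loss to the misclassification probability. Both steps are often wasteful, so one might expect the estimate to be much better than its bound. We show that it is not, and we determine how much can be gained by resizing the networks.

### 1.2 Pattern recognition

Fix $A\ge1$. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with common distribution $P$ on $[-A,A]^{d\cdot l}\times\{-1,1\}$. Here $X$ encodes $l$ tokens from $\mathbb R^d$. Put $m(x)=\mathbf P\{Y=1|X=x\}$, and let $\eta^*$ be the Bayes classifier. We measure the error of an estimate $\eta_n$ by
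$$\mathcal E_n(P)=\mathbf P\{\eta_n(X)\ne Y\}-\mathbf P\{\eta^*(X)\ne Y\}=\mathbf E\big\{|2m(X)-1|\cdot 1_{\{\eta_n(X)\neq\eta^*(X)\}}\big\}.$$
We use the model of [KK], which goes back to Schmidt-Hieber (2020) and Kohler and Langer (2021).

**Definition 1.** Let $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. A function $g:\mathbb R^K\to\mathbb R$ is *$(p,C)$-regular* if its partial derivatives of orders $0,\dots,q$ exist and are bounded by $C$, and those of order $q$ are Hölder continuous with exponent $s$ and constant $C$.

For $p\geq 1$ such a function is Lipschitz continuous.

**Definition 2.** Let $\mathcal P\subset[1,\infty)\times\mathbb N$ be finite. The class $\mathcal H_0$ consists of the coordinate functions on $\mathbb R^{d\cdot l}$. The class $\mathcal H_{\kappa+1}$ consists of all $g(f_1,\dots,f_K)$, where $(p,K)\in\mathcal P$, $g$ is $(p,C)$-regular and $f_1,\dots,f_K\in\mathcal H_\kappa$.

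For $\kappa\ge1$ let $\mathcal Q$ be the set of distributions with $m\in\mathcal H_\kappa$. Let $\mathcal Q_0$ be the subset where $1/4\le m(X)\le3/4$ almost surely. Set
$$\rho=\max_{(p,K)\in\mathcal P}\frac Kp,\qquad p_0=\min_{(p,K)\in\mathcal P}p,\qquad \gamma=\max\Big\{\rho-2,\ \frac{\rho}{p_0}\Big\}.$$
Up to logarithmic factors, the minimax rate in both classes is $n^{-1/(2+\rho)}$ when $d\cdot l$ and $C$ are large enough. See Audibert and Tsybakov (2007) for the lower bound and Kohler and Langer (2021) for a regression estimate whose plug-in rule attains it.

### 1.3 Learning of a Transformer encoder

The estimate of [KK] is the sign of a convex combination of exponentially many randomly initialized, truncated Transformer encoders. All weights are trained by projected gradient descent on the empirical logistic loss. Theorem 1 a) of [KK] states that for $P\in\mathcal Q$ and large $n$
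$$\mathcal E_n(P)\le c\,(\log n)^3\, n^{-\min\{1/(4+2\rho),\,1/6\}}.\tag{1}$$
Part b) gives the square of this bound under a low-noise condition.

### 1.4 Main results

Let $V_n$ be the maximum of the number of attention heads and the number of output neurons of one encoder.

1. There is a distribution with constant $m$ for which $\mathcal E_n(P)\ge c\,(V_n/n)^{1/4}$. For the network sizes of [KK] this is exactly the power of $n$ in (1). A single distribution with infinitely smooth $m$ shows that the exponent cannot be improved for fixed $P$ either.

2. With $n^a$ heads and at most as many output neurons, the exact dimension-free exponent on $\mathcal Q_0$ is $\min\{(1-a)/4,\ a/\gamma\}$. The best exponent obtainable by resizing is therefore
$$\frac1{4+\gamma}=\min\Big\{\frac1{2+\rho},\ \frac1{4+\rho/p_0}\Big\}.$$
It is always larger than the exponent in (1) and always smaller than $1/4$. It equals the minimax exponent if and only if $\rho\,(1-1/p_0)\ge2$.

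3. Under the low-noise condition of [KK], the unchanged estimate achieves twice the exponent stated there.

The reason for the first result is that convex combinations of networks of size $V_n$ can fit the label noise on about $\sqrt{nV_n}$ points. On a distribution with that many atoms, gradient descent essentially takes a separate majority vote at each atom.

### 1.5 Discussion of related results

Rates for Transformer estimates defined by empirical risk minimization are given by Gurevych, Kohler and Şahin (2022) and Lai and Sun (2026). Zhang, Shi and Zhou (2024) prove upper and minimax lower bounds for the logistic risk of deep network classifiers. None of these results decides whether (1) is the true rate of the estimate of [KK], and we know of no earlier lower bound specific to that estimate.

The work closest to our first result is Lecué and Mendelson (2009, 2013). They show that least squares over the convex hull of about $\sqrt n$ orthogonal functions can have excess risk of order $n^{-1/2}$. Related examples for the Lasso are due to Dalalyan, Hebiri and Lederer (2017) and Zhang, Wainwright and Jordan (2017). In those papers the dictionary is designed for the example. Here it is prescribed and moves during training. We produce their effect on about $V_n$ blocks at once with a single set of outer weights, which gains a polynomial factor, and we control the sign of the estimate.

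Our upper bound uses Bernstein's estimate for sums of Fourier coefficients and, as in Barron (1993), reads a Fourier series as a convex combination. For shallow networks and Hölder functions of low smoothness, Yang and Zhou (2024) obtain nearly optimal rates from a constraint on the weights. The additional difficulty here is to carry such representations through compositions, which produces the term $\rho/p_0$. The matching lower bound applies the inequality of Bonami (1970) to products of random signs. Similar arguments are used by Ben-Aroya, Regev and de Wolf (2008) for random access codes and by Elbrächter and Petersen (2026) for dictionary approximation.

The comparison argument for gradient descent in Section 4 adapts the proof of Theorem 2 in [KK]. We also use their covering number bound.

### 1.6 Notation

We write $\sigma(z)=\max\{z,0\}$, $T_\beta z=\max\{-\beta,\min\{\beta,z\}\}$ and $\operatorname{tri}(z)=\operatorname{dist}(z,2\mathbb Z)$. Unit vectors are denoted by $\mathbf e_j$, and $\operatorname{conv}$ is the set of finite convex combinations. Supremum norms of functions of $x$ are taken over $[-A,A]^{d\cdot l}$.

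The letter $c$ denotes positive constants which do not depend on $n$ and may change from line to line. We write $u_n\lesssim u_n'$ if $u_n\le c(\log n)^c u_n'$, and $u_n\asymp u_n'$ if the ratio stays between two positive constants.

The logistic loss is $\varphi(z)=\log(1+e^{-z})$, and
$$R(f)=\mathbf E\varphi(Yf(X)),\qquad F_n(f)=\frac1n\sum_{i=1}^n\varphi(Y_if(X_i)).$$
For $0<u<1$ put $\ell_u(z)=u\varphi(z)+(1-u)\varphi(-z)=\log(1+e^z)-uz$ and $z_u=\log\frac u{1-u}$. Pinsker's inequality and $\ell_u''\le1/4$ give
$$2\Big(u-\frac1{1+e^{-z}}\Big)^2\le\ell_u(z)-\ell_u(z_u)\le\frac{(z-z_u)^2}8.\tag{2}$$

### 1.7 Outline

Section 2 recalls the estimate and Section 3 states the results. Section 4 compares the estimate with convex combinations of ReLU networks. Section 5 contains the main proofs, and the auxiliary lemmas are proved in the Supplement.

## 2 Definition of the estimate

The estimate is that of [KK], with the network sizes $h$ and $J_n$ left free. The constants $c_3,\dots,c_6$ are named as there.

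### 2.1 Topology of the Transformer networks

Let $I=\lceil\log n\rceil$ and fix $d_{key}\ge4$. The $j$-th token of $x=(x_1,\dots,x_l)$ is represented by $z_{0,j}=(x_j,1,\mathbf e_j,0,\dots,0)\in\mathbb R^{hI}$, where $\mathbf e_j\in\mathbb R^l$.

Each layer $r=1,\dots,N$ has $h$ attention heads. For token $i$, head $s$ finds the smallest $j$ maximizing the scalar product
$$\langle W_{query,r,s}z_{r-1,i},\,W_{key,r,s}z_{r-1,j}\rangle$$
in $\mathbb R^{d_{key}}$. It returns this maximum times $W_{value,r,s}z_{r-1,j}\in\mathbb R^I$. The $h$ results are concatenated and added to $z_{r-1,i}$, which gives $y_{r,i}$. A feedforward layer with $2h+2$ hidden neurons then computes
$$z_{r,i}=y_{r,i}+W_{r,2}\,\sigma(W_{r,1}y_{r,i}+b_{r,1})+b_{r,2}.$$
The output is $f_\vartheta(x)=\Psi(z_{N,1}^{(d+l+2)})$, where
$$\Psi(z)=\sum_{j=1}^{J_n}u_j\,\sigma(u_j'z+u_j'')\tag{3}$$
and $\vartheta$ collects all weights. With $\beta_n=c_3\log n$, $c_3\ge1$, we combine $K_n$ such networks:
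$$f_{\mathbf w,\boldsymbol\vartheta}=\sum_{k=1}^{K_n}w_k\,T_{\beta_n}f_{\vartheta_k},\qquad w_k\ge0,\quad\sum_{k=1}^{K_n}w_k\le1.\tag{4}$$

### 2.2 Initialization of the weights

The outer weights start at $\mathbf w^{(0)}=0$. All other weights are drawn independently and uniformly from $[-c_4n^{c_5},c_4n^{c_5}]$, independently of the data.

Fix $\tau\in\{l+1,\dots,l+d+1\}$. In every row of the attention matrices and of $W_{r,1}$, and in every column of $W_{r,2}$, only $\tau$ uniformly chosen entries are kept. The following entries are also deleted:

- the query and key matrices of head $1$;
- the first $d+l+1$ columns of $W_{r,2}$;
- the entries beyond column $d+l+1$ in the last two rows of every query and key matrix.

Deleted entries remain zero during training.

### 2.3 Learning of the weights

We perform $t_n=nK_n$ simultaneous gradient steps of size $1/t_n$ for $F_n(f_{\mathbf w,\boldsymbol\vartheta})$. After each step, $\mathbf w$ is projected onto the set in (4), and $\boldsymbol\vartheta=(\vartheta_1,\dots,\vartheta_{K_n})$ is projected onto the Euclidean ball
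$$\|\boldsymbol\vartheta-\boldsymbol\vartheta^{(0)}\|\le c_6.\tag{5}$$
Our proofs use only (5) about the movement of the inner weights. Any convention at points of non-differentiability is therefore allowed.

### 2.4 Definition of the estimate

Let $f_n$ be the iterate with the smallest empirical logistic loss. Set $\eta_n(x)=1$ if $f_n(x)\ge0$ and $\eta_n(x)=-1$ otherwise. In [KK] the value $f_n(x)=0$ always counts as an error, so our lower bounds also hold with their convention.

## 3 Main results

Throughout we assume $J_n\ge2$ and, for some $0<a\le v<1$,
$$h\asymp n^a,\qquad V_n:=\max\{h,J_n\}\asymp n^v,\qquad\frac{\log K_n}{V_n(\log n)^2}\to\infty.\tag{6}$$
The constants $c_4,c_6>0$ are arbitrary. As in [KK], the constants $N$ and $c_5$ are sufficiently large. How large depends on $a$, and in Theorem 2 b) also on $\mathcal P$, $\kappa$ and $\delta$.

**Theorem 1.**

**a)** *There is a universal constant $c_0>0$ such that for all sufficiently large $n$ some distribution $P$ with constant a posteriori probability $m\in[1/2,5/8]$ satisfies*
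$$\mathcal E_n(P)\ge c_0\,(V_n/n)^{1/4}.$$

**b)** *For every positive sequence $\varsigma_n\to0$ there is a distribution $P$, not depending on $n$, such that*
$$\mathcal E_n(P)\ge\varsigma_n\,(V_n/n)^{1/4}\quad\text{for infinitely many }n.$$
*Its a posteriori probability has values in $[1/2,5/8]$, depends on one coordinate and is infinitely differentiable. Each derivative is bounded by a constant depending only on its order.*

**Remark 1.** The distributions in Theorem 1 belong to $\mathcal Q_0$ for every $\mathcal P$ and $\kappa\geq1$, once $C$ is large. The choice in [KK] is $h=\lceil n^{\rho/(2+\rho)}\rceil$ and $J_n\asymp n^{1/3}$, which gives
$$(V_n/n)^{1/4}\asymp n^{-\min\{1/(4+2\rho),\,1/6\}}.$$
So both branches of the exponent in (1) are sharp.

The theorem of [KK] covers all $K_n$ with $K_n/e^{(\log n)^3\sqrt n}\to\infty$. For $\rho\le2$ every such choice satisfies (6). For $\rho>2$, condition (6) selects the sufficiently large ones.

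**Remark 2.** By (2) and the Cauchy–Schwarz inequality,
$$\mathcal E_n(P)^2\le2\big(\mathbf ER(f_n)-\inf\nolimits_fR(f)\big).\tag{7}$$
The excess logistic risk in Theorem 1 a) is thus at least $c\sqrt{V_n/n}$, although a single network represents the optimal function. Hence the Rademacher term in Theorem 2 of [KK] is also of the right order, up to a logarithmic factor.

**Theorem 2.** *Assume that $\mathcal P$ contains a pair with $K\ge2$. Let $\delta>0$ and put*
$$e(v)=\min\Big\{\frac{1-v}4,\ \frac v\gamma\Big\}.$$

**a)** *If $d\cdot l$, $\kappa$ and $C$ are sufficiently large, depending only on $\mathcal P$ and $\delta$, then for all sufficiently large $n$*
$$\sup_{P\in\mathcal Q_0}\mathcal E_n(P)\ge c\,n^{-e(v)-\delta}.$$

**b)** *If $v=a$, then for all $d,l,\kappa,C$ and all sufficiently large $n$*
$$\sup_{P\in\mathcal Q_0}\mathcal E_n(P)\le n^{-e(v)+\delta}.$$

**Remark 3.** The function $e$ attains its maximum $1/(4+\gamma)$ at $v=\gamma/(4+\gamma)$. For $\mathcal P=\{(p,K)\}$ this maximum is the minimax exponent exactly when $K(p-1)\ge2p^2$. Some examples are:

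| $(p,K)$ | exponent in (1) | best exponent after resizing | minimax exponent |
|---|---|---|---|
| $(1,2)$ | $1/8$ | $1/6$ | $1/4$ |
| $(2,2)$ | $1/6$ | $2/9$ | $1/3$ |
| $(2,8)$ | $1/12$ | $1/6$ | $1/6$ |

**Remark 4.** Part a) holds a fortiori on $\mathcal Q$. Part b) extends to $\mathcal Q$ if each training label is first flipped independently with probability $1/4$. Flipping replaces $m$ by $1/4+m/2$, preserves the Bayes classifier and halves the excess error of every classifier.

**Remark 5.** Our lower bounds use discrete predictors, which [KK] allow. They make no claim under additional density assumptions. They also do not cover other losses, other stopping rules or a truncation level tending to zero.

**Theorem 3.** *Let $P\in\mathcal Q$ satisfy the low-noise condition of Theorem 1 b) in [KK], namely*
$$\mathbf P\Big\{\max\Big\{\frac{m(X)}{1-m(X)},\frac{1-m(X)}{m(X)}\Big\}>n^{1/3}\Big\}\ge1-n^{-1/3}\quad\text{for all }n\in\mathbb N.\tag{8}$$
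*Then $\mathcal E_n(P)\le c\,(\log n)^8\,V_n/n$ for all sufficiently large $n$.*

**Remark 6.** For the network sizes of [KK] the exponent is $\min\{2/(2+\rho),2/3\}$, which is twice theirs. The proof shows that (8) forces noiseless labels. We do not claim that Theorem 3 is sharp.

## 4 A general result

A *circuit* is a finite directed acyclic graph whose sources hold the components of the input. Every other node computes one of the following: an affine function of its predecessors, a product of two predecessors, or $\sigma$, $\cos$ or $\operatorname{tri}$ of one predecessor. One of these nodes is the output. A circuit with only affine nodes and $\sigma$-nodes is a *ReLU network*.

The *size* of a circuit is the number of its nodes and edges. A circuit is *$L$-tame* if its depth is at most $L$ and its size and the absolute values of its coefficients are at most $n^L$. It is *tame* if this holds with $L$ independent of $n$.

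We compare the estimate with two function classes.

- $\mathcal F$ consists of all $T_{\beta_n}f_\vartheta$, where $\vartheta$ has at most $\tau$ nonzero entries in each row or column subject to pruning and is otherwise arbitrary. It contains all constants in $[-\beta_n,\beta_n]$. In particular, $f_n\in\operatorname{conv}\mathcal F$.
- $\mathcal G=\mathcal G_L$ consists of all $T_{\beta_n}(\Psi\circ G)$, where $G$ is an $L$-tame ReLU network of size at most $h/2$, and $\Psi$ has the form (3) with coefficients bounded by $n^L$.

Since $J_n\ge2$, the identity is an admissible $\Psi$.

For our parameters, Lemma 5 of [KK] gives the following. For any finite sequence of points in $\mathbb R^{d\cdot l}$, of any length, there is a set $\mathcal F'\subset\mathcal F$ which is a $1/n$-cover of $\mathcal F$ in the empirical $L_1$ norm and satisfies
$$\log|\mathcal F'|\le c\,V_n(\log n)^3.\tag{9}$$

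**Theorem 4.** *Fix $L\geq1$, let $N\ge L$ and $c_5>L$, and let $n$ be sufficiently large.*

**a)** *For every value of the data, with probability at least $1-1/n$ over the initialization,*
$$F_n(f_n)\le\inf_{f\in\operatorname{conv}\mathcal G}F_n(f)+\beta_n^2/n.$$

**b)** *For every distribution,*
$$\mathbf ER(f_n)\le\inf_{f\in\operatorname{conv}\mathcal G}R(f)+c\,(\log n)^{5/2}\sqrt{V_n/n}.$$

**Proof.** Fix the data and choose $f\in\operatorname{conv}\mathcal G$ within $1/n$ of the infimum in a). Only its values at $X_1,\dots,X_n$ matter. By Carathéodory's theorem we may therefore assume that $f=\sum_{i=0}^n\lambda_ig_i$ with convex weights $\lambda_i$ and $g_i\in\mathcal G$. Lemma 2 in the Supplement provides weights $\vartheta_i^*$ and $\Delta=n^{-c}$ such that
$$\|\vartheta-\vartheta_i^*\|_\infty\le2\Delta\quad\Longrightarrow\quad\|T_{\beta_n}f_\vartheta-g_i\|_\infty\le1/n.\tag{10}$$

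*First step: each $g_i$ is drawn many times.* A network has at most $cV_n\log n$ pruned rows and columns, and at most $cV_n\log n$ retained weights. In each pruned row or column, $\vartheta_i^*$ has at most one nonzero entry, which is kept with probability at least $1/(hI)$. Each retained weight falls within $\Delta$ of its target with probability at least $n^{-c}$. Hence
$$\mathbf P\{\|\vartheta_k^{(0)}-\vartheta_i^*\|_\infty\le\Delta\}\ge\epsilon_n:=\exp(-cV_n(\log n)^2).$$
Put $N_n=\lceil n^2/\Delta^2\rceil$ and form $N_n$ disjoint groups of $\lfloor K_n/N_n\rfloor$ networks. By (6),
$$(n+1)\,N_n\exp(-\epsilon_n\lfloor K_n/N_n\rfloor)\le1/n.$$
So with probability at least $1-1/n$ there is, for every $i$, a set $S_i$ of $N_n$ indices $k$ with $\|\vartheta_k^{(0)}-\vartheta_i^*\|_\infty\le\Delta$.

*Second step: most of these networks hardly move.* On this event define
$$w_k^*=\frac1{N_n}\sum_{i=0}^n\lambda_i1_{\{k\in S_i\}}.$$
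These weights satisfy the constraints in (4), and $\|\mathbf w^*\|^2\le\max_kw_k^*\le1/N_n$. By (5), at each time at most $c_6^2/\Delta^2$ networks are further than $\Delta$ from their initial weights. Thus (10) gives, for all $t$,
$$\|f_{\mathbf w^*,\boldsymbol\vartheta^{(t)}}-f\|_\infty\le\frac1n+\frac{2\beta_nc_6^2}{\Delta^2N_n}\le\frac2n.$$

*Third step: proof of a).* The loss is convex in $\mathbf w$, and its gradient in $\mathbf w$ has squared norm at most $K_n\beta_n^2$. Since the projection does not increase the distance to $\mathbf w^*$,
$$F_n(f_{\mathbf w^{(t)},\boldsymbol\vartheta^{(t)}})-F_n(f_{\mathbf w^*,\boldsymbol\vartheta^{(t)}})\le\frac{t_n}2\big(\|\mathbf w^{(t)}-\mathbf w^*\|^2-\|\mathbf w^{(t+1)}-\mathbf w^*\|^2\big)+\frac{K_n\beta_n^2}{2t_n}.$$
Average over $t=0,\dots,t_n-1$ and use that $\varphi$ is $1$-Lipschitz. We obtain
$$F_n(f_n)\le F_n(f)+\frac2n+\frac1{2N_n}+\frac{\beta_n^2}{2n},$$
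which proves a).

*Fourth step: proof of b).* Let $\mathcal R_n$ be the supremum, over all samples of size $n$, of the empirical Rademacher complexity of $\operatorname{conv}\mathcal F$. Taking convex hulls does not change this complexity. Hence (9) and the maximal inequality for finite classes give
$$\mathcal R_n\le\frac1n+c\,\beta_n\sqrt{\frac{V_n(\log n)^3}n}\le c\,(\log n)^{5/2}\sqrt{\frac{V_n}n}.\tag{11}$$
Symmetrization and contraction yield $\mathbf E\{R(f_n)-F_n(f_n)\}\le2\mathcal R_n$. By a), every $f\in\operatorname{conv}\mathcal G$ satisfies $\mathbf EF_n(f_n)\le R(f)+(\beta_n^2+\beta_n+1)/n$. Adding the two bounds proves b). $\square$

## 5 Proofs of the main results

### 5.1 Proof of Theorem 1

Set
$$B=\lfloor V_n/30\rfloor,\qquad D=\lceil\sqrt{n/B}\,\rceil,\qquad M=BD,\qquad\mu_n=D^{-1/2}.$$
Then $D\asymp n^{(1-v)/2}$, $n/(MD)\to1$ and $\mu_n/(V_n/(30n))^{1/4}\to1$.

For an interval $U=[u,u+w]\subset[0,1]$ with $w>0$, let $Q_{n,U}$ be the following distribution. The predictor is uniform on the points
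$$\zeta_j=(u+wj/M)\,\mathbf e_1\qquad(j=0,\dots,M-1),$$
and $m=1/2+\mu_n$.

**Lemma 1.** *Let $Q$ be a distribution whose predictor has finite support $\{\xi_1,\dots,\xi_k\}\subset([0,1]\setminus U)\cdot\mathbf e_1$, with a posteriori probabilities in $[1/2,5/8]$. Let $0<\lambda\le1$. Then for $n\geq n(Q,U,\lambda)$*
$$\mathcal E_n\big((1-\lambda)Q+\lambda Q_{n,U}\big)\ge c_0\,\lambda\,(V_n/n)^{1/4}.$$
*Here $c_0$ is universal, and the required values of $N$ and $c_5$ do not depend on $Q$, $U$ or $\lambda$.*

**Proof.** For $\lambda=1$ ignore the points $\xi_i$. Let $\nu_j$ be the number of observations at $\zeta_j$, and let $\bar Y_j$ be the mean of their labels (zero if $\nu_j=0$). Put
$$\psi(y)=\log\frac{1+T_{1/2}y}{1-T_{1/2}y},\qquad\hat f(\zeta_j)=\psi(\bar Y_j),$$
and define $\hat f(\xi_i)$ in the same way.

Let $E_1$ be the event that $\lambda D/2\le\nu_j\le2\lambda D$ for all $j$. Let $E_2$ be the event that every support point is observed and that all label means lie in $[-1/2,1/2]$. Since $D$ grows like a power of $n$, the Chernoff and Hoeffding bounds give $\mathbf P(E_1\cap E_2)\to1$. On $E_2$ the function $\hat f$ minimizes $F_n$ over all functions.

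*First step: the blockwise Fourier coefficients of $\hat f-4\mu_n$ are small.* For $r,s\in\{0,\dots,D-1\}$ let
$$H_{r,s}=\sqrt2\cos(2\pi rs/D-\pi/4).$$
Since $H_{r,s}H_{r,s'}=\cos(2\pi r(s-s')/D)+\sin(2\pi r(s+s')/D)$, we have $\sum_rH_{r,s}H_{r,s'}=D\cdot 1_{\{s=s'\}}$. For $b=0,\dots,B-1$ define
$$Z_{b,r}=\sum_{s=0}^{D-1}H_{r,s}\big(\hat f(\zeta_{bD+s})-4\mu_n\big).$$
Inversion gives
$$\hat f(\zeta_{bD+s})=\frac1D\sum_{r=0}^{D-1}\big(4\mu_n+Z_{b,r}H_{r,s}\big).\tag{12}$$

Condition on predictors for which $E_1$ holds. We have $|\psi(y)-2y|\le c|y|^3$ on $[-1,1]$, and
$$\mathbf E\bar Y_j=2\mu_n,\qquad\mathbf E|\bar Y_j|^3\le c(\mu_n^3+\nu_j^{-3/2})\le cD^{-3/2}.$$
Therefore $|\mathbf EZ_{b,r}|\le cD^{-1/2}$.

The function $\psi$ is $3$-Lipschitz. Changing one label at a point $\zeta_j$ of block $b$ thus changes $Z_{b,r}$ by at most $6\sqrt2/\nu_j$. The squares of these bounds sum to $\sum_s72/\nu_{bD+s}\le144/\lambda$. By McDiarmid's inequality, the event
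$$E_3=\Big\{\max_{b,r}|Z_{b,r}|\le\beta_n/2\Big\}$$
fails with conditional probability at most $2M\exp(-c\lambda\beta_n^2)$, which tends to zero.

*Second step: one network computes each summand in (12).* We first recover the block number $b$ from $j=bD+s$. Let $y=2j/D$. The slope
$$\theta=D\,\big(\operatorname{tri}(y+1/D)-\operatorname{tri}(y)\big)$$
equals $1$ if $2s<D$ and $-1$ otherwise. Since $\operatorname{tri}(y)=1-|1-2s/D|$, it follows that
$$2b=y-1+\theta\cdot(1-\operatorname{tri}(y)).$$
Moreover, $H_{r,s}=\sqrt2\cos(2\pi rj/D-\pi/4)$, and $j$ is an affine function of $\zeta_j$. So for each $r$ there is a circuit $G_r$ of bounded size with
$$G_r(\zeta_{bD+s})=4b+H_{r,s}.$$
By adding a piecewise linear function of the first coordinate which vanishes on $U$, we also arrange that $G_r(\xi_i)=-4i$.

For large $n$ these circuits are $L$-tame with a universal $L$. Lemma 3 gives tame ReLU networks $\tilde G_r$ of size $O(n^{a/2})=o(h)$ with $\|\tilde G_r-G_r\|_\infty\le n^{-2}$. Their tameness constant depends only on $a$.

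Assume now that $E_3$ holds. Define $\Psi_r$ by
$$\Psi_r(4b+z)=4\mu_n+Z_{b,r}\,z\quad(|z|\le3/2),\qquad\Psi_r(-4i)=\hat f(\xi_i),$$
by $\Psi_r=0$ on $(-\infty,-4k-4]$, and by linear interpolation in between. Continue it as a constant to the right. Then $\Psi_r$ is bounded by $\beta_n$, is $2\beta_n$-Lipschitz, and is a linear combination of at most $2B+k+1$ functions $\sigma(z-t)$.

If $V_n=J_n$, then $\Psi_r$ has the form (3). If $V_n=h$, then $\Psi_r\circ\tilde G_r$ is itself a ReLU network of size at most $10B+o(h)\le h/2$. In both cases $g_r=T_{\beta_n}(\Psi_r\circ\tilde G_r)$ belongs to $\mathcal G$.

By (12), the average $D^{-1}\sum_rg_r$ is within $2\beta_n/n^2\le1/n$ of $\hat f$ at every support point. Theorem 4 a) now shows that
$$F_n(f_n)\le F_n(\hat f)+2\beta_n^2/n\tag{13}$$
on an event $E\subset E_1\cap E_2\cap E_3$ with $\mathbf P(E)\to1$.

*Third step: the estimate follows wrong majorities.* Call $j$ *misleading* if $\nu_j\geq 1$ and $\bar Y_j\le-\nu_j^{-1/2}$. Condition on any value $\nu_j\in[\lambda D/2,2\lambda D]$. Then $\sqrt{\nu_j}\,\bar Y_j$ has mean at most $2\sqrt2$ and variance $1-4\mu_n^2$. By the Berry–Esseen theorem, $j$ is misleading with probability at least $\Phi(-1-2\sqrt2)-o(1)$, where $\Phi$ is the standard normal distribution function.

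On $E$, the difference $F_n(f_n)-F_n(\hat f)$ is a sum of nonnegative contributions, one for each support point. Apply (2) with $u=(1+\bar Y_j)/2$. A misleading $j$ with $f_n(\zeta_j)\ge0$ contributes at least
$$\frac{\nu_j}n\cdot2\cdot\Big(\frac{\bar Y_j}2\Big)^2\ge\frac1{2n}.$$
By (13) there are at most $4\beta_n^2$ such indices. Consequently, for large $n$,
$$\frac1M\sum_{j=0}^{M-1}\mathbf P\{f_n(\zeta_j)<0\}\ge\Phi(-1-2\sqrt2)-o(1)-\mathbf P(E^c)-\frac{4\beta_n^2}M\ge\Phi(-4).$$
At each $\zeta_j$ the Bayes decision is $1$, and $2m-1=2\mu_n$. The excess error is therefore at least $2\Phi(-4)\lambda\mu_n$. $\square$

**Proof of Theorem 1.** Part a) is Lemma 1 with $\lambda=1$.

For b), let $P_0$ be the distribution with $X=0$ and $m=1/2$, and put $n_0=2$. For $i\ge1$ define recursively
$$U_i=[2^{-i},\,1.2\cdot2^{-i}],\qquad\lambda_i=2^{-i}n_{i-1}^{-2},\qquad P_i=(1-\lambda_i)P_{i-1}+\lambda_iQ_{n_i,U_i}.$$
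Here $\lambda_i$ is fixed before $n_i$. By Lemma 1 we can take $n_i>n_{i-1}$ so large that
$$\mu_{n_i}\le2^{-i^2-3}\qquad\text{and}\qquad\mathcal E_{n_i}(P_i)\ge\varsigma_{n_i}(V_{n_i}/n_i)^{1/4}+2/n_i.$$
The $P_i$ converge in total variation to a distribution $P$, whose distance from $P_i$ is at most $\sum_{i'>i}\lambda_{i'}\le n_i^{-2}$. Hence
$$|\mathcal E_{n_i}(P)-\mathcal E_{n_i}(P_i)|\le(n_i+2)/n_i^2\le2/n_i,$$
which gives the asserted lower bound at every $n_i$.

Finally, choose an infinitely differentiable $\omega:\mathbb R\to[0,1]$ which equals $1$ on $[1,1.2]$ and has support in $(0.8,1.4)$. A version of the a posteriori probability of $P$ is
$$m(x)=\frac12+\sum_{i\ge1}\mu_{n_i}\,\omega(2^ix^{(1)}).$$
The summands have disjoint supports. The $k$-th derivative of the $i$-th summand is bounded by $\|\omega^{(k)}\|_\infty2^{ik-i^2}$, which is summable in $i$. $\square$

### 5.2 Proof of Theorem 2

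**a)** If $v/\gamma+\delta\ge(1-v)/4$, the assertion follows from Theorem 1 a). So assume the opposite. Then $e(v)=v/\gamma$, and any $\epsilon\asymp n^{-v/\gamma-\delta}$ satisfies, for large $n$,
$$\epsilon\ge n^{-1/4}\qquad\text{and}\qquad(\log n)^{5/2}\sqrt{V_n/n}=o(\epsilon^2).\tag{14}$$

*First step: signs which are almost orthogonal to all networks.* Let $(p,K)\in\mathcal P$ satisfy $K/p=\rho$. For integers $k$ and $\Gamma$ chosen below, put
$$S=\{1/\Gamma,2/\Gamma,\dots,1\}^K,\qquad M=\Gamma^K,\qquad s=\Gamma^{-p}=M^{-1/\rho}.$$
Assume $d\cdot l\ge kK$. Let $X=(X_{[1]},\dots,X_{[k]})$ be uniform on $S^k$, padded with zeros. For functions $\chi_1,\dots,\chi_k:S\to\{-1,1\}$ set $\chi(x)=\prod_{i=1}^k\chi_i(x_{[i]})$. We claim that they can be chosen such that
$$\sup_{f\in\operatorname{conv}\mathcal F}|\mathbf E\chi(X)f(X)|\le\Xi:=\frac1n+c\,\beta_n\Big(\frac{V_n(\log n)^3}M\Big)^{k/2}.\tag{15}$$

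Choose all $kM$ signs independently and uniformly. For $f\in\mathcal F$, the average $Z_f=M^{-k}\sum_{x\in S^k}\chi(x)f(x)$ is a polynomial of degree $k$ in these signs. Its monomials are orthonormal, so $\|Z_f\|_{L_2}\le\beta_nM^{-k/2}$. The inequality of Bonami (1970) states that
$$\|Z_f\|_{L_r}\le(r-1)^{k/2}\|Z_f\|_{L_2}\qquad(r\ge2).$$
Take the cover $\mathcal F'$ from (9) on $S^k$, and let $r$ be the right-hand side of (9). Then
$$\mathbf E\max_{f\in\mathcal F'}|Z_f|\le|\mathcal F'|^{1/r}\,r^{k/2}\beta_nM^{-k/2}\le3\beta_n(r/M)^{k/2}.$$
Fix signs for which the maximum obeys this bound. Passing to $\mathcal F$ costs at most $1/n$, and passing to the convex hull costs nothing. This proves (15).

*Second step: construction of $m$.* We choose $k$, $\Gamma$ and $\epsilon\asymp n^{-v/\gamma-\delta}$ such that $\Xi=o(\epsilon)$ and such that some $m\in\mathcal H_\kappa$ satisfies
$$m=\frac12+\frac\epsilon2+\epsilon\chi\qquad\text{on }S^k.\tag{16}$$
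We use two facts.

- By means of disjoint smooth bumps, every function $S\to[-s,s]$ extends to a $(p,c)$-regular function.
- Let $\omega$ be smooth, compactly supported and equal to the identity on $[-1,1]$. The component $y\mapsto\omega(y^{(1)})$ raises the level of a function without changing its values in $[-1,1]$. The component $y\mapsto\omega(y^{(1)}+y^{(2)})$ adds two functions whose sum lies in $[-1,1]$. The latter is available because $\mathcal P$ contains a pair of order at least two.

Suppose first that $\gamma=\rho-2$. Take $k=1$ and $\epsilon=s$, with $\Gamma$ chosen to give $\epsilon$ the required order. The two facts yield (16). Since $M=\epsilon^{-2-\gamma}\asymp\epsilon^{-2}n^{v+\gamma\delta}$, we get $\Xi\lesssim1/n+\epsilon\,n^{-\gamma\delta/2}$, and so $\Xi=o(\epsilon)$.

Suppose next that $\gamma=\rho/p_0$. Take $k=\lceil1/(\gamma\delta)\rceil$ and $\epsilon=s^{p_0}$, again with $\Gamma$ chosen accordingly. Then $M=\epsilon^{-\gamma}\asymp n^{v+\gamma\delta}$. Thus $\Xi\lesssim n^{-1/2}$, and $\Xi=o(\epsilon)$ by (14). Let $u_i$ be a $(p,c)$-regular extension of $s(1-\chi_i)/2$. On $S^k$ the right-hand side of (16) equals
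$$g\Big(\sum_{i=1}^ku_i(x_{[i]})\Big),\qquad\text{where}\quad g(y)=\frac12+\frac\epsilon2+s^{p_0}\cos(\pi y/s).$$
The function $g$ is $(p_0,c)$-regular uniformly in $s\le1$, and it remains so if dummy variables are added. Since $ks\le1$ for large $n$, the second fact yields (16) for every $\kappa\ge k+1$.

*Third step: the estimate misses $\chi$.* The distribution given by (16) lies in $\mathcal Q_0$ for large $n$. With $u=1/2+\epsilon/2$ we have
$$R(f)=\mathbf E\ell_u(f(X))-\epsilon\,\mathbf E\chi(X)f(X).$$
The constant $z_u$ belongs to both $\mathcal F$ and $\mathcal G$. Combining (2), Theorem 4 b), (14) and (15) gives
$$\frac{\epsilon^2}2\,\mathbf P\{f_n(X)\le0\}\le\mathbf E\ell_u(f_n(X))-\ell_u(z_u)\le2\epsilon\,\Xi+o(\epsilon^2)=o(\epsilon^2).$$
Hence $\mathbf P\{\eta_n(X)=1\}\to1$.

On the other hand, (15) with $f=1$ shows that $\mathbf P\{\chi(X)=-1\}\to1/2$. On that event $2m(X)-1=-\epsilon$. Therefore $\mathcal E_n(P)\ge\epsilon/3$ for large $n$.

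**b)** Let $\psi_0$ be smooth, compactly supported and equal to $u\mapsto z_u$ on $[1/4,3/4]$. Then $f^*=\psi_0\circ m$ minimizes $R$. Absorbing $\psi_0$ into the outermost component shows that $f^*\in\mathcal H_\kappa$, with a larger constant $C$.

Choose $0<a''<a$ with $a''/\gamma\ge a/\gamma-\delta/2$. Lemma 5 provides $\bar f\in\operatorname{conv}\mathcal G$ with $\|\bar f-f^*\|_\infty\lesssim n^{-a''/\gamma}+n^{-2}$. By (2), we have $R(\bar f)-R(f^*)\le\|\bar f-f^*\|_\infty^2/8$. Theorem 4 b) and (7) now give, uniformly on $\mathcal Q_0$,
$$\mathcal E_n(P)\lesssim n^{-a''/\gamma}+n^{-(1-a)/4}.$$
This implies the assertion. $\square$

### 5.3 Proof of Theorem 3

Condition (8) says that
$$\mathbf P\big\{\min\{m(X),1-m(X)\}\ge1/(1+n^{1/3})\big\}\le n^{-1/3}$$
for all $n$. Letting $n\to\infty$ shows that $m(X)\in\{0,1\}$ almost surely, and so $Y=2m(X)-1$ almost surely.

Since $m$ is continuous, there is a fixed ReLU network $G$ with one hidden layer and $\|G-m\|_\infty\le1/4$. For large $n$ the function $T_{\beta_n}(4\beta_n(G-1/2))$ lies in $\mathcal G$, and its value at $X$ is $\beta_nY$. Its empirical loss is at most $e^{-\beta_n}\le1/n$. By Theorem 4 a), $F_n(f_n)\le2\beta_n^2/n$ with probability at least $1-1/n$.

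We use the following consequence of Theorem 1 in Srebro, Sridharan and Tewari (2010). Suppose that a nonnegative loss has a $1$-Lipschitz derivative and is bounded by $\bar b$ on a class with worst-case Rademacher complexity $\mathcal R_n$. Then with probability at least $1-1/n$ every $f$ in the class satisfies
$$R(f)\le2F_n(f)+c\Big((\log n)^3\mathcal R_n^2+\frac{\bar b\log n}n\Big).$$
Apply this to $\operatorname{conv}\mathcal F$ with $\bar b=\beta_n+1$. By (11) we get $\mathbf ER(f_n)\le c(\log n)^8V_n/n$. Finally, $\mathcal E_n(P)\le\mathbf ER(f_n)/\log2$. $\square$

## A Supplementary material

### A.1 ReLU networks inside the Transformer

**Lemma 2.** *Let $N\ge L\geq1$ and let $n$ be large. There is $\Delta=n^{-c}$ such that for each $g\in\mathcal G_L$ some weight vector $\vartheta^*$ has the following properties.*

1. *Its entries are bounded by $n^L$ and vanish at all positions which are always deleted.*
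2. *Each row or column subject to pruning contains at most one nonzero entry.*
3. *If $\|\vartheta-\vartheta^*\|_\infty\le2\Delta$, then $\|T_{\beta_n}f_\vartheta-g\|_\infty\le1/n$.*

**Proof.** Write $g=T_{\beta_n}(\Psi\circ G)$. All weights not mentioned below are zero.

*First step: exact representation.* For $j=1,\dots,l$ consider head $j+1$ of layer $1$. The first row of its query matrix reads coordinate $d+1$. The first row of its key matrix reads coordinate $d+1+j$. For $i\le d$, the $i$-th row of its value matrix reads coordinate $i$. The score is then $1$ for token $j$ and $0$ for every other token, so the head copies $x_j$ into block $j+1$ of the representation. After this attention layer the first token holds all components of $x$.

Assign coordinate $d+l+2$ to the output node of $G$. Assign to every other non-source node its own coordinate outside the first $l+1$ blocks. All these coordinates are initially zero.

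The nodes of depth $r$ are computed by feedforward layer $r$. An edge into a $\sigma$-node uses one hidden neuron. An edge into an affine node uses two, by the identity $z=\sigma(z)-\sigma(-z)$. Constant terms are supplied by $b_{r,2}$.

Each hidden neuron reads one coordinate and writes one coordinate. At most $h$ neurons are needed in each layer, so the first $d+l+1$ of the $2h+2$ available ones can be left unused. With $\Psi$ as output network we obtain $f_{\vartheta^*}=\Psi\circ G$.

*Second step: perturbation.* Let $\epsilon=\|\vartheta-\vartheta^*\|_\infty\le1$. Since $N$ is fixed, all representations under $\vartheta$ and $\vartheta^*$ are bounded by $n^c$.

In the $l$ copying heads the maximal score under $\vartheta^*$ exceeds the others by $1$. The same tokens are therefore selected under $\vartheta$ once $\epsilon\le n^{-c}$. Every other head has value matrix zero under $\vartheta^*$. Its output under $\vartheta$ is thus bounded by $n^c\epsilon$, whichever token it selects.

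All remaining operations have Lipschitz constant at most $n^c$ on the relevant range. Induction over the layers gives $\|f_\vartheta-f_{\vartheta^*}\|_\infty\le n^c\epsilon$, and the lemma follows. $\square$

The next lemma uses the sawtooth construction of Yarotsky (2017) at fixed depth; see also Petersen and Voigtlaender (2018).

**Lemma 3.** *For all $L,\varepsilon>0$ there is $L'$ such that the following holds for large $n$. Every $L$-tame circuit of size $S$ is within $n^{-2}$, in supremum norm, of an $L'$-tame ReLU network of size at most $Sn^\varepsilon$.*

**Proof.** All node values are bounded by a fixed power of $n$, and so are the Lipschitz constants of the nodes on such a range. The depth is bounded. It therefore suffices to approximate $\operatorname{tri}$, multiplication and $\cos$ on polynomially large ranges, to any prescribed polynomial accuracy, by tame ReLU networks of size $O(W^2)$, where $W=\lceil n^{\varepsilon/3}\rceil$.

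The map $s_W(y)=\operatorname{tri}(Wy)$ from $[0,1]$ to $[0,1]$ is a ReLU network of size $O(W)$. Its $k$-fold iterate is $\operatorname{tri}(W^ky)$. For a sufficiently large constant $k$, an affine change of variable and periodicity give $\operatorname{tri}$ exactly on the required range.

Let $\phi(y)=y(1-y)$, and let $\phi_W$ be its piecewise linear interpolant at the multiples of $1/W$. On $[0,1]$ we have
$$\phi=\phi_W+W^{-2}\,\phi\circ s_W.$$
Iterating $k$ times approximates $\phi$ within $W^{-2k}$ by a network of size $O(W)$. Rescaling gives the square function, and $yy'=((y+y')^2-(y-y')^2)/4$ gives products.

Finally, $\cos y=\cos(\pi\operatorname{tri}(y/\pi))$. On $[0,1]$, multiply the Taylor polynomials of $\cos(\pi\,\cdot)$ of degree $k$ at the points $i/W$ by the corresponding hat functions, and add the results. The error is $O(W^{-k})$. This uses $O(W)$ products, each of size $O(W)$. $\square$

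### A.2 Approximation error

**Lemma 4.** *Fix $\nu,C,A',L>0$ and $K\in\mathbb N$. Let $u:\mathbb R^K\to\mathbb R$ be $(\nu,C)$-regular, let $n^{-L}\le\alpha\le r\le1$, and let $\mathcal T$ be the set of all $t=r2^{-i}\ge\alpha$ with $i\in\mathbb N_0$. Then on $[-A',A']^K$*
$$u=u_0+\sum_{t\in\mathcal T}u_t+O(\alpha^\nu),$$
*where:*

1. *$u_0$ is a tame circuit of size $O(r^{-K})$ which is bounded by a constant;*
2. *$|u_t|\le c\,t^\nu$;*
3. *$u_t$ is a convex combination of tame circuits of size $O(r^{-K})$, each bounded by $c\,t^\nu(r/t)^{K/2}$.*

**Proof.** For $\mathbf b\in\mathbb Z^K$ let
$$\Lambda_{\mathbf b}(z)=\prod_{k=1}^K\sigma\big(1-|z^{(k)}/r-b^{(k)}|\big).$$
These functions form a partition of unity. We keep only the $O(r^{-K})$ of them which do not vanish on the cube. Let $\Pi_{\mathbf b}$ be the Taylor polynomial of $u$ at $r\mathbf b$ of degree $\lceil\nu\rceil-1$. Then $u_0=\sum_{\mathbf b}\Lambda_{\mathbf b}\Pi_{\mathbf b}$ satisfies 1.

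Multiply $y\mapsto r^{-\nu}(u-\Pi_{\mathbf b})(r\mathbf b+ry)$ by a fixed smooth cutoff which equals $1$ on $[-1,1]^K$ and has support in $[-2,2]^K$. Extend the product $2\pi$-periodically. By Taylor's theorem the result is $(\nu,c)$-regular, uniformly in $\mathbf b$ and $r$.

By Jackson's theorem (Timan (1963), Section 5.3), this periodic function is within $c2^{-i\nu}$ of a real trigonometric polynomial of degree at most $2^i$ in each variable. Let $Q_{\mathbf b,0}$ be the polynomial for $i=0$. For $i\ge1$ let $Q_{\mathbf b,i}$ be the difference of the polynomials for $i$ and $i-1$. Then $|Q_{\mathbf b,i}|\le c2^{-i\nu}$. For $t=r2^{-i}$ set
$$u_t(z)=r^\nu\sum_{\mathbf b}\Lambda_{\mathbf b}(z)\,Q_{\mathbf b,i}(z/r-\mathbf b).$$
This gives 2. Since $\min\mathcal T<2\alpha$, it also gives the remainder $O(\alpha^\nu)$.

The polynomial $Q_{\mathbf b,i}$ has $O(2^{iK})$ frequencies. By Parseval's identity and the Cauchy–Schwarz inequality, the absolute values of its Fourier coefficients have a sum $a_{\mathbf b}\le c2^{-i\nu}2^{iK/2}$. So $Q_{\mathbf b,i}$ is a convex combination of waves $a_{\mathbf b}\cos(\langle\omega,y\rangle+\phi)$ with $\|\omega\|_\infty\le2^i$ and $|\phi|\leq\pi$.

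Taking the product over $\mathbf b$ of these convex weights represents $u_t$ as a convex combination of the functions
$$z\mapsto r^\nu\sum_{\mathbf b}\Lambda_{\mathbf b}(z)\,a_{\mathbf b}\cos\big(\langle\omega_{\mathbf b},z/r-\mathbf b\rangle+\phi_{\mathbf b}\big).$$
Each of them has one wave for each $\mathbf b$, so it is a tame circuit of size $O(r^{-K})$. Each is bounded by $r^\nu\max_{\mathbf b}a_{\mathbf b}\le c\,t^\nu(r/t)^{K/2}$. $\square$

**Lemma 5.** *Let $0<a''<a$. There is $L$ such that, for large $n$, each $f\in\mathcal H_\kappa$ has an approximation $\bar f\in\operatorname{conv}\mathcal G_L$ with*
$$\|f-\bar f\|_\infty\lesssim n^{-a''/\gamma}+n^{-2}.$$
*The constants are uniform over $\mathcal H_\kappa$.*

**Proof.** Fix $a'\in(a'',a)$ and put $\alpha=n^{-a'/\rho}$. Call a circuit *small* if it is tame and has size $\lesssim n^{a'}=\alpha^{-\rho}$. For $0<y\le\alpha$, call a function a *term of order $y$* if it has the following two properties:

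- its supremum norm is $\lesssim y$;
- it is a convex combination of small circuits whose supremum norms are $\lesssim y\,(\alpha/y)^{\rho/2}$.

We will use repeatedly that a sum or product of convex combinations is a convex combination of the corresponding sums or products.

*First step: an expansion which is preserved by composition.* We show by induction on the level that
$$\Big\|f-f_0-\sum_{i\geq1}f_i\Big\|_\infty\lesssim\alpha^{p_0},\tag{17}$$
where $f_0$ is a small circuit and the $f_i$ are terms, at most $c(\log n)^c$ in number. At level $0$ take $f_0=f$.

Now let $f=g(f^1,\dots,f^K)$, where $g$ is $(p,C)$-regular and each $f^k$ has an expansion (17). Put
$$F=(f_0^1,\dots,f_0^K),\qquad\Theta=\Big(\sum_{i\geq1}f_i^1,\dots,\sum_{i\geq1}f_i^K\Big).$$
Then $\|\Theta\|_\infty\lesssim\alpha$, and $F$ has values in a fixed cube for large $n$. Lipschitz continuity of $g$, Taylor's theorem and $p\ge p_0$ give
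$$\Big\|f-\sum_{\|\mathbf j\|_1<p}\frac{\partial^{\mathbf j}g(F)}{\mathbf j!}\,\Theta^{\mathbf j}\Big\|_\infty\lesssim\alpha^{p_0}.$$

Fix $\mathbf j$ and let $k=\|\mathbf j\|_1$. Apply Lemma 4 to $u=\partial^{\mathbf j}g$ with $\nu=p-k$ and $r=\alpha^{1/p}\ge\alpha$. After multiplication by $\Theta^{\mathbf j}$ the remainder is $\lesssim\alpha^{p-k}\alpha^k\le\alpha^{p_0}$. The circuits are small, because $r^{-K}\le\alpha^{-\rho}$. Moreover, for $t\le r$,
$$(r/t)^{K/2}=(\alpha/t^p)^{K/(2p)}\le(\alpha/t^p)^{\rho/2}.$$
Expand $\Theta^{\mathbf j}$ into products of $k$ terms, and consider one such product, with orders $y_1,\dots,y_k$. It is multiplied by $u_0(F)$ or by some $u_t(F)$. There are three cases.

1. The factor is $u_0(F)$ and $k=0$. This is the new small circuit $f_0$.

2. The factor is $u_0(F)$ and $k\ge1$. Put $y=y_1\cdots y_k\le\alpha$. The result is $\lesssim y$, and it is a convex combination of small circuits which are
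$$\lesssim y\,(\alpha^k/y)^{\rho/2}\le y\,(\alpha/y)^{\rho/2}.$$

3. The factor is $u_t(F)$. Put $y=t^{p-k}y_1\cdots y_k$. Since $y_i\le\alpha\le t\le r$, we have $y\le t^p\le\alpha$. The result is $\lesssim y$, and it is a convex combination of small circuits which are
$$\lesssim y\,\Big(\frac\alpha{t^p}\prod_{i=1}^k\frac\alpha{y_i}\Big)^{\rho/2}=y\,\Big(\frac\alpha y\cdot\frac{\alpha^k}{t^k}\Big)^{\rho/2}\le y\,(\alpha/y)^{\rho/2}.$$

Cases 2 and 3 thus produce terms of order $y$. Their number is still bounded by a power of $\log n$, which proves (17).

*Second step: removal of the smallest terms.* Put $\epsilon=n^{-a''/\gamma}$. Since $\gamma\ge\rho/p_0$, we have $\alpha^{p_0}\le\epsilon$. Discard all terms of order $y<\epsilon$ from (17). The total error is then $\lesssim\epsilon$.

Consider a remaining term, so that $\epsilon\le y\le\alpha$. If $\rho\le2$, then $y(\alpha/y)^{\rho/2}\le\alpha$. If $\rho>2$, then $\gamma\ge\rho-2$ gives
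$$y\,(\alpha/y)^{\rho/2}\le\epsilon^{1-\rho/2}\alpha^{\rho/2}\le n^{(a''-a')/2}.$$
In both cases the bound is a negative power of $n$. Hence $f_0$ plus the remaining terms is a convex combination of small circuits, each within $o(1)$ of $f_0$ and therefore bounded by a constant.

Apply Lemma 3 with $\varepsilon<a-a'$ to each of these circuits. The resulting ReLU networks have size at most $h/2$ and are bounded by $\beta_n$ for large $n$. So they belong to $\mathcal G_L$ for a suitable $L$, and the replacement adds at most $n^{-2}$ to the error. $\square$
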